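# On the price of an unknown horizon in nonconvex stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number $N$ of stochastic gradients is known in advance, stochastic gradient descent (SGD) on a smooth nonconvex objective reaches an expected squared gradient of $O(1/\sqrt N)$, which is optimal. When $N$ is unknown, the standard guarantee, with stepsizes proportional to $1/\sqrt k$, is $O(\log N/\sqrt N)$. We show that this logarithm is necessary, and we determine how much of it a better schedule can remove. For nondecreasing $h$, some schedule of stepsizes and batch sizes achieves $O(h(N)/\sqrt N)$ if and only if $\sum_N 1/(Nh(N)^2)<\infty$. No schedule attains the optimal worst-case rate even along a subsequence of horizons. The lower bounds concern the best iterate, so they apply to every stopping rule, and they extend to random schedules, fixed momentum and norm-adaptive stepsizes. For bounded stepsizes, a single two-dimensional objective already forces the summability condition. In contrast, isotropic Gaussian noise allows the optimal rate at all horizons, in every dimension.

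## I. Introduction

The length of a training run is often decided while the run is in progress. The natural choice is then a decaying stepsize schedule that does not refer to the final number of iterations, as in the original method of Robbins and Monro [1]. The sharpest theory for nonconvex objectives assumes the opposite. Ghadimi and Lan [2] showed that SGD with a stepsize tuned to the horizon $N$, stopped at a random iteration, has expected squared gradient $O(1/\sqrt N)$. No stochastic first-order method has a better dimension-free rate [3]. For the horizon-free stepsizes $\gamma/\sqrt k$, the same analysis gives only $O(\log N/\sqrt N)$.

The logarithm could be an artifact, since it disappears if the objective is assumed to stay bounded along the trajectory [4]. Can it be removed without that assumption by a better stopping distribution? If not, can another schedule remove it, perhaps with growing batches or occasional long steps? What is the best rate that one schedule can deliver at all horizons?

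*Overview:* We answer these questions under the usual assumptions of smoothness and bounded variance. The standard analysis allows the noise in step $k$ to raise the objective by about $L\sigma^2\gamma_k^2$. We build objectives on which these increases occur and are retained, so that SGD must later descend the height that it gained. Steps large enough to be optimal at one horizon therefore leave extra work for all later horizons. Hardy's inequality turns this conflict into an exact criterion.

Our **contributions** are as follows. **(a)** We determine the worst-case performance of every schedule with stepsizes at most $1/L$, up to a universal constant. For stepsizes $\gamma/\sqrt k$ it is $\Theta(\log N/\sqrt N)$. **(b)** We characterize the rates attainable without knowing the horizon. **(c)** We show that the obstruction occurs on one fixed objective in two dimensions. **(d)** We show that it is absent under isotropic Gaussian noise.

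### A. Related Work

The closest work is that of Drori and Shamir [5], who proved an $\Omega(1/\sqrt N)$ lower bound for SGD with general stepsizes. Their construction keeps a constant slope in one coordinate and lets each noise vector raise the objective in a fresh coordinate. Section III builds on this idea. Their bound matches the known-horizon rate, so it does not separate known from unknown horizons. Jiang, Maladkar and Mokhtari [6] give lower bounds specific to AdaGrad and to constant-stepsize SGD, using rare large gradient values. Their AdaGrad bound already contains a logarithmic factor. Upper bounds for horizon-free methods include [7] for AdaGrad-Norm and [8] for SGD under weaker moment assumptions.

For the last iterate on nonsmooth convex objectives, the standard schedule loses a logarithm [9], and a known horizon removes it [10]. Kornowski and Shamir [11] proved that some loss is unavoidable without the horizon. There, the loss is tied to returning the last iterate, whereas ours affects all iterates. Li, Chen and Wang [12] ask which rates $h(N)/\sqrt N$ admit time-uniform high-probability guarantees on smooth convex objectives. We adopt this way of posing the question. Our obstruction is different, since it appears in expectation, with each horizon evaluated separately.

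Section V uses a discrete form of the transport caused by state-dependent diffusion, which is known in physics [13]. Section VI uses the interpolation of Langevin steps from [14].

## II. Preliminaries

### A. Notation

Fix $\Delta,L,\sigma>0$. A function is $L$-smooth if its gradient is $L$-Lipschitz. An *instance* consists of a dimension $d$, an $L$-smooth $f:\mathbb R^d\to\mathbb R$ with $f(0)-\inf f\le\Delta$, and a measurable oracle $g(x,\xi)$ such that, for all $x$,
$$\mathbb E\,g(x,\xi)=\nabla f(x),\qquad \mathbb E\|g(x,\xi)-\nabla f(x)\|^2\le\sigma^2 .$$

A *schedule* is an infinite sequence of stepsizes $\gamma_k>0$ and integer batch sizes $B_k\ge1$. It may depend on $\Delta,L,\sigma$. SGD starts at $x_1=0$ and sets
$$x_{k+1}=x_k-\gamma_kg_k,$$
where $g_k$ averages $B_k$ independent oracle calls at $x_k$. Let $K(N)$ be the number of updates completed within $N$ calls. We study
$$m(N)=\min_{1\le k\le K(N)+1}\|\nabla f(x_k)\|^2,\qquad W(N)=\sup_{\text{instances}}\mathbb E\,m(N).$$

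The schedule enters our bounds through
$$\Gamma_n=\sum_{k\le n}\gamma_k,\qquad Q_n=\sum_{k\le n}\frac{\gamma_k^2}{B_k},\qquad \Phi(N)=\min_{0\le n\le K(N)}\frac{\Delta+L\sigma^2Q_n}{1/L+\Gamma_n}. \tag{1}$$
The function $\Phi$ is positive, nonincreasing and at most $L\Delta$. Asymptotic notation may hide dependence on $\Delta,L,\sigma$ and the schedule, but never on $N$ or $d$.

### B. Roadmap

We first compare $W$ with $\Phi$ at a fixed horizon. We then show that the values of $\Phi$ at different horizons obey a summability constraint. The last two sections examine the roles of the dimension and of the noise distribution. All proofs are in the Appendix.

**Why the best iterate?** A stopping rule returns some $x_R$ with $R\le K(N)+1$. The index may be drawn from a fixed distribution, selected by validation, or chosen with knowledge of the true gradients. In every case $\|\nabla f(x_R)\|^2\ge m(N)$, so our lower bounds cover all these rules. Our upper bounds use explicit stopping distributions that do not depend on the data.

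## III. Fixed Horizon

**Theorem III.1 (Arbitrary Schedule).** *Fix a schedule and a horizon $N$.*

*(a) Suppose that $\gamma_k\le1/L$ for all $k$. Let $n$ attain the minimum in (1), and draw $R\in\{1,\dots,n+1\}$ with probabilities proportional to $(\gamma_1,\dots,\gamma_n,1/L)$. On every instance,*
$$\mathbb E\|\nabla f(x_R)\|^2\le2\Phi(N).$$

*(b) With no restriction on the stepsizes, for every $\delta\in(0,1)$ there is an instance on which*
$$\Pr\big(m(N)\ge\Phi(N)/768\big)\ge1-\delta .$$
*Hence $W(N)\ge\Phi(N)/768$. If $\gamma_k\le 8/L$ for all $k$, the oracle can be taken to be $\nabla f(x)+\xi$, with $\xi$ uniform on $\{\pm\sigma\mathbf e_1,\dots,\pm\sigma\mathbf e_d\}$.*

*Remarks:* Part (a) is the argument of [2], applied to the best prefix of the run. Part (b) shows that no stopping rule improves on it by more than a constant in the worst case. For stepsizes up to $8/L$, the noise in the lower bound is bounded, symmetric and independent of the iterate, and every sample loss $f(x)+\langle\xi,x\rangle$ is $L$-smooth.

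**Corollary III.2 (Standard Decay).** *If $B_k=1$ and $\gamma_k=\gamma/\sqrt k$ with $\gamma\le1/L$, then $W(N)=\Theta(\log N/\sqrt N)$.*

## IV. Unknown Horizon

The following is our main result.

**Theorem IV.1 (Attainable Rates).**

*(a) Every schedule satisfies*
$$\sum_{N=1}^\infty\frac1{N^2\Phi(N)^2}\le\frac4{L^2\Delta^2}+\frac8{L\Delta\sigma^2}. \tag{2}$$
*Consequently,*
$$\sum_{N=1}^\infty\frac1{N^2W(N)^2}<\infty\qquad\text{and}\qquad\lim_{N\to\infty}\sqrt N\,W(N)=\infty. \tag{3}$$

*(b) Let $h$ be positive and nondecreasing. A schedule with $W(N)=O(h(N)/\sqrt N)$ exists if and only if*
$$\sum_{N=1}^\infty\frac1{N\,h(N)^2}<\infty. \tag{4}$$
*When (4) holds, this rate is attained by $B_k=1$ and $\gamma_k=h(1)/(L\sqrt k\,h(k))$, with the stopping distribution of Theorem III.1(a).*

*Remarks:* The overhead $h(N)=\sqrt{\log N}\,(\log\log N)^{a}$ is attainable exactly when $a>1/2$. The standard schedule is therefore not the best horizon-free choice, although only about a square root of its logarithm can be saved.

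The limit in (3) says that a schedule can be within a given constant factor of the optimal rate at only finitely many horizons. This includes stagewise schedules that double the length of each stage and continue from the current iterate. If each stage instead restarts from $x_1$, the last completed stage gives $O(1/\sqrt N)$ by [2]. Discarding the current iterate is thus essential to the doubling trick in this setting.

Several common modifications of SGD face the same obstruction. For each of them, $W$ is defined as before.

**Corollary IV.2 (Randomization, Momentum, Adaptivity).** *Both conclusions in (3), and hence the necessity of (4), hold for each of the following.*

1. *Random schedules that are independent of the oracle and satisfy $\gamma_k\le8/L$.*
2. *The heavy-ball method $v_k=\beta v_{k-1}-\gamma_kg_k$, $x_{k+1}=x_k+v_k$, with $v_0=0$, fixed $\beta\in(0,1)$, and a schedule with bounded stepsizes.*
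3. *SGD with $B_k=1$, where $\gamma_k>0$ is any function of $k,\|g_1\|,\dots,\|g_k\|$.*

*Remarks:* The third class contains normalized SGD, clipped SGD and AdaGrad-Norm. For AdaGrad-Norm with fixed parameters, the proof gives $W(N)=\Omega(\log N/\sqrt N)$, which is the order of the guarantee in [7].

## V. Two Dimensions

The instances above depend on $N$, and their dimension grows with $N$. This leaves the possibility that SGD eventually attains the optimal rate on each fixed problem. The next result excludes it.

**Theorem V.1 (One Planar Instance).** *Let $B_k=1$ and $\gamma_k\le1/L$ for all $k$, and let $\delta\in(0,1)$.*

*(a) For every positive $h$ that violates (4), there is an instance with $d=2$ on which, with probability at least $1-\delta$,*
$$\limsup_{N\to\infty}\frac{\sqrt N\,m(N)}{h(N)}=\infty .$$

*(b) If $\gamma_k=\gamma/\sqrt k$, there is an instance with $d=2$ on which, with probability at least $1-\delta$,*
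$$\limsup_{N\to\infty}\frac{\sqrt N\,m(N)}{\log N}>0 .$$

*Remarks:* One coordinate climbs a staircase of wells. Rare jumps carry it to the next well, and the wall of the current well absorbs the small backward moves that keep the noise unbiased. The other coordinate descends a gentle slope, using up the height gained. Here the noise depends on the iterate and is bounded only in variance. The theorem applies to any bounded stepsizes after decreasing $L$.

## VI. Gaussian Noise

Both lower bounds require the noise to push the objective upward persistently. Isotropic Gaussian noise cannot do this.

**Theorem VI.1 (Gaussian Noise, Standard Decay).** *Let $g(x,\xi)=\nabla f(x)+\xi$ with $\xi\sim\mathcal N(0,\sigma^2I/d)$. Let $B_k=1$ and $\gamma_k=\gamma/\sqrt k$ with $\gamma\le1/L$. There is $C=C(\Delta,L,\sigma,\gamma)$, independent of $d$ and $f$, such that*
$$\sup_k\ \mathbb Ef(x_k)-\inf f\le C .$$
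*Moreover, for every $N$ and for $R$ uniform on the integers in $(N/2,N]$,*
$$\mathbb E\|\nabla f(x_R)\|^2\le C/\sqrt N .$$

*Remarks:* Up to a summable error, every increase in the expected objective must be accompanied by an increase in entropy, and the entropy per coordinate grows at most logarithmically. This proves, for Gaussian noise, the boundedness assumed in [4].

The additive noise in Theorem III.1(b) also has mean zero and covariance $\sigma^2I/d$, and it forces the logarithm. The first two moments of the noise therefore do not determine the worst-case rate.

Our lower bounds do not cover dimension one, averages of iterates, momentum parameters tending to one, or stepsize rules that use function values or inner products of gradients.

## Appendix

Throughout, $\ell=L/8$, $F_k=\mathbb Ef(x_k)-\inf f$ and $G_k=\mathbb E\|\nabla f(x_k)\|^2$. Smoothness gives the standard inequalities
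$$G_k\le2LF_k,\qquad F_{k+1}\le F_k-\frac{\gamma_k}2G_k+\frac{L\sigma^2\gamma_k^2}{2B_k}\quad\text{if }\gamma_k\le1/L. \tag{5}$$

### A. Combining a height and a slope

We would like to use objectives of the form $H(u)-A(y)$, but these need not be bounded below. The following lemma repairs this.

**Lemma A.1.** *Let $H:\mathbb R^{d-1}\to[\Delta,\infty)$ and $A:\mathbb R\to\mathbb R$ be $\ell$-smooth, with $H(0)=\Delta$, $A(0)=0$ and $(A')^2\le\ell\Delta$. There is an $L$-smooth $f\ge0$ on $\mathbb R^d$ with $f(0)=\Delta$ such that*
$$\nabla f(y,u)=(-A'(y),\nabla H(u))\qquad\text{whenever }|A(y)|\le H(u)/2. \tag{6}$$

*Proof.* Choose an odd $C^2$ function $\psi$ with $\psi(r)=r$ on $[0,1/2]$, with $\psi'$ nonincreasing on $[0,\infty)$ and zero on $[1,\infty)$, and with $|\psi''|\le3$. Cubic interpolation of $\psi'$ on $[1/2,1]$ gives such a function. Put
$$r=A(y)/H(u),\qquad f=H\cdot(1-\psi(r)).$$
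Then $f\ge0$, $f(0)=\Delta$, and
$$\nabla f=(-\psi'(r)A',\ a(r)\nabla H),\qquad a(r)=1-\psi(r)+r\psi'(r)\in[0,2].$$
This proves (6).

The gradient is locally Lipschitz. Almost everywhere,
$$\nabla^2f=\operatorname{diag}\big(-\psi'(r)A'',\ a(r)\nabla^2H\big)-\frac{\psi''(r)}H\,vv^\top,\qquad v=(A',-r\nabla H).$$
The first matrix has norm at most $2\ell$. The second vanishes unless $|r|\le1$. Since $\|\nabla H\|^2\le2\ell(H-\Delta)$, in that case $\|v\|^2\le2\ell H$. Hence $\|\nabla^2f\|\le2\ell+6\ell=L$. ∎

### B. Proofs for Section III

*Theorem III.1(a).* Sum the second inequality in (5), and apply the first to $F_{n+1}$. This gives
$$\sum_{k\le n}\gamma_kG_k+G_{n+1}/L\le2\Delta+L\sigma^2Q_n. \tag{7}$$
Divide by $\Gamma_n+1/L$.

*Theorem III.1(b).* Let $\varphi$ be the even function with $\varphi(0)=0$ and
$$\varphi'(t)=\ell\,\operatorname{dist}\big(t,\{2^j:j\in\mathbb Z\}\big),\qquad t\ge0 .$$
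It is $\ell$-smooth. For every $r=2^j$,
$$\varphi(r)=\ell\sum_{i<j}4^i/4=\ell r^2/12,\qquad 0\le\varphi'(t)\le\ell(t-r)\quad\text{for }t\ge r. \tag{8}$$

Take $d=\lceil N^2/\delta\rceil$ and any $\epsilon>0$ with $\epsilon^2\le L\Delta/768$. Apply Lemma A.1 with
$$H(u)=\Delta+\sum_i\varphi(u_i),\qquad A(y)=\epsilon y,$$
and use the additive noise in the theorem. Let $\Omega$ be the event that the first $N$ noise vectors hit distinct coordinates, none of which is $y$. Then $\Pr(\Omega^c)\le N(N+1)/(2d)\le\delta$.

**Claim.** *On $\Omega$, every schedule with $\gamma_k\le8/L$ and $\Phi(N)\ge768\epsilon^2$ has $m(N)\ge\epsilon^2$.*

Let $r_k$ be the largest number of the form $2^j$, $j\in\mathbb Z$, not exceeding $\gamma_k\sigma/B_k$. We show by induction that after $n\le K(N)$ updates:

- $y=\epsilon\Gamma_n$;
- the coordinates of $u$ that have not been hit are zero;
- every coordinate hit in update $k\le n$ has absolute value at least $r_k$.

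These properties hold for $n=0$. If they hold for $n$, then (8) and $r_k>\gamma_k\sigma/(2B_k)$ give
$$H(u)\ge\Delta+\frac{L\sigma^2Q_n}{384},\qquad 0\le A(y)=\epsilon^2\Gamma_n\le\frac{\Delta+L\sigma^2Q_n}{768}\le\frac{H(u)}2 .$$
So (6) applies at $x_{n+1}$, and $\|\nabla f(x_{n+1})\|\ge\epsilon$.

In the next update, $y$ increases by $\gamma_{n+1}\epsilon$, and each newly hit coordinate moves from zero to $\pm\gamma_{n+1}\sigma/B_{n+1}$. A previously hit coordinate $t\ge r_k$ moves to $t-\gamma_{n+1}\varphi'(t)\ge r_k$, by (8) and $\gamma_{n+1}\ell\le1$. Negative coordinates are symmetric. This proves the claim. Taking $\epsilon^2=\Phi(N)/768$ proves the theorem for stepsizes up to $8/L$.

For unrestricted stepsizes, modify the oracle. At points where $u$ has exactly $B_1+\dots+B_{k-1}$ nonzero coordinates, multiply the noise by $r_kB_k/(\gamma_k\sigma)\le1$. On $\Omega$, a coordinate hit in update $k$ now lands exactly at $\pm r_k$. There $\varphi'=0$, so it never moves again. The same induction applies. ∎

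*Corollary III.2.* The ratio indexed by $n$ in (1) is of order $\log(n+2)/\sqrt{n+1}$. Its minimum over $n\le N$ is of order $\log N/\sqrt N$. Apply both parts of Theorem III.1. ∎

### C. Proofs for Section IV

*Theorem IV.1.* If oracle call $i$ belongs to update $k$, put $a_i=\gamma_k/B_k$. Let $E_i=\Delta+L\sigma^2\sum_{t\le i}a_t^2$. At the end of update $n$, the sums of $a_i$ and $a_i^2$ equal $\Gamma_n$ and $Q_n$. Since $E_i$ increases,
$$\frac1{\Phi(N)}\le\frac1{L\Delta}+\sum_{i\le N}\frac{a_i}{E_i}. \tag{9}$$
Also,
$$\sum_{i\ge1}\frac{a_i^2}{E_i^2}\le\frac1{L\sigma^2}\sum_{i\ge1}\Big(\frac1{E_{i-1}}-\frac1{E_i}\Big)\le\frac1{L\Delta\sigma^2}.$$

Hardy's inequality [15] states that $\sum_N\big(N^{-1}\sum_{i\le N}c_i\big)^2\le4\sum_ic_i^2$ for nonnegative $c_i$. Divide (9) by $N$, square, and sum over $N$. Using $(s+t)^2\le2s^2+2t^2$ and Hardy's inequality with $c_i=a_i/E_i$, we obtain (2).

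Theorem III.1(b) now gives the convergence of the series in (3). Since $W$ is nonincreasing, the tail of this series from $N$ is at least $1/(NW(N)^2)$. The tail tends to zero, which gives the limit.

The necessity of (4) follows from (3). Conversely, under (4) the stated schedule has $\gamma_k\le1/L$, bounded $Q_N$, and
$$\Gamma_N\ge N\gamma_N=\frac{h(1)\sqrt N}{L\,h(N)}.$$
So $\Phi(N)=O(h(N)/\sqrt N)$, and Theorem III.1(a) applies. ∎

*Corollary IV.2.* As above, it suffices to prove that the series in (3) converges.

*Random schedules.* Let $\lambda$ be a median of $\Phi(N)$. The instance in the Claim does not depend on the schedule. Using it with $\epsilon^2=\lambda/768$ and $\delta=1/4$ gives $W(N)\ge\lambda/3072$. Since $\lambda^{-2}\le2\,\mathbb E[\Phi(N)^{-2}]$, taking expectations in (2) completes this case.

*Momentum.* Put $\rho=\sqrt\beta$, and choose $\kappa\in(0,1]$ with $\kappa\ell\sup_k\gamma_k\le(1-\rho)^2$. Repeat the proof of the Claim with $\kappa\varphi$ in place of $\varphi$ and with $\epsilon^2=\kappa(1-\beta)\Phi(N)/768$. Now $0\le y\le\epsilon\Gamma_n/(1-\beta)$. Hence $|A|\le H/2$ still holds, provided each coordinate hit in update $k$ stays at absolute value at least $r_k$.

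Consider such a coordinate, with value $t>0$ and velocity $v$. Put $U=t-r_k$ and $Z=U+\rho v/(1-\rho)$. Both are nonnegative just after the hit. By (8), the next velocity is
$$v^+=\rho(1-\rho)(Z-U)-sU\qquad\text{for some }s\in[0,(1-\rho)^2].$$
Therefore
$$U^+=U+v^+\ge\rho U+\rho(1-\rho)Z\ge0,\qquad Z^+=U+\frac{v^+}{1-\rho}\ge\rho Z\ge0 .$$
The induction goes through, and $W(N)\ge\kappa(1-\beta)\Phi(N)/768$. Apply (2).

*Norm-adaptive stepsizes.* As in [5], we keep the observed norms constant. Let $(\gamma_k)$ be the stepsizes that the rule produces when every norm equals $\sigma$, and let $\Phi$ correspond to this schedule. Use the construction for unrestricted stepsizes, with noise level $\sigma/2$ and
$$\epsilon^2=\min\{\Phi(N)/3072,\ \sigma^2/4\}.$$
This is permitted because halving $\sigma$ decreases $\Phi$ by a factor of at most four.

Append a coordinate on which $f$ does not depend. At a point where the existing noise has magnitude $s\le\sigma/2$, add independent symmetric noise $\pm\sqrt{\sigma^2-\epsilon^2-s^2}$ in the new coordinate. The total variance is at most $\sigma^2$. On $\Omega$, induction shows that every gradient equals $-\epsilon$ in coordinate $y$ and zero elsewhere, and that $\|g_k\|=\sigma$. The rule thus produces $(\gamma_k)$, so $W(N)\ge\epsilon^2$, and (2) applies.

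For AdaGrad-Norm, this schedule is $\gamma_k=\eta/\sqrt{b^2+k\sigma^2}$, and $\Phi(N)$ is of order $\log N/\sqrt N$. ∎

### D. Proof of Theorem V.1

If $\Gamma_\infty<\infty$, apply Lemma A.1 with $H\equiv\Delta$, $A(y)=\epsilon y$ and $\epsilon^2=\min\{\ell\Delta,\Delta/(2\Gamma_\infty)\}$, and use no noise. Then $m(N)=\epsilon^2$ for all $N$. This suffices, because $\sqrt N/h(N)$ is unbounded when (4) fails. Assume from now on that $\Gamma_\infty=\infty$.

**Step 1: Epochs.** Put $n_{-1}=0$ and $n_j=\max\{n:\Gamma_n\le2^{j+1}/L\}$ for $j\ge0$. Epoch $j$ consists of the indices in $(n_{j-1},n_j]$. Define
$$\tau_j=\frac{2^j}{4Ln_j},\qquad\text{so that}\qquad\tau_{j+1}\le2\tau_j .$$
For $j\ge2$, the stepsizes in epoch $j$ sum to at least $(2^j-1)/L$, and those below $\tau_j$ sum to at most $2^j/(4L)$. Hence
$$\sum_{k\text{ in epoch }j,\ \gamma_k\ge\tau_j}\gamma_k\ge2^{j-1}/L. \tag{10}$$

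**Step 2: The staircase.** Choose $j_0\ge9$ with $1152\cdot2^{-j_0}\le\delta$. For each $j\ge j_0$, form a group of $2^{j-9}$ wells of width $\sigma\sqrt{\tau_j/L}$. List all the widths in order as $w_1,w_2,\dots$, so that $w_{i+1}^2\le2w_i^2$. Put $b_1=0$ and $b_{i+1}=b_i+4w_i+2w_{i+1}$.

Let $H(u)=\Delta+\ell u^2/2$ for $u\le0$. For $u>0$, define $H'$ as follows.

- On $[b_i,b_i+4w_i]$, it is $\ell$ times the distance to the nearer endpoint.
- On $[b_{i+1}-2w_{i+1},b_{i+1}]$, it is $-\ell$ times the distance to the nearer endpoint.
- From $\sup_ib_i$ onward, if this is finite, it is zero.

Then $H$ is $\ell$-smooth and
$$H(b_{i+1})-H(b_i)=\ell(4w_i^2-w_{i+1}^2)\ge2\ell w_i^2 .$$
In particular, $H\ge\Delta$.

*Well $i$* is the interval $[b_i-w_i,b_i]$. On it, $H'(u)=\ell(u-b_i)$ and $H(u)\ge H(b_i)$. Summing the gains shows that in every well beyond group $j$,
$$H\ge E_j:=\Delta+\frac{\sigma^2}{2^{13}L}\sum_{i=j_0}^j\frac{4^i}{n_i}.$$
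For $j<j_0$ we set $E_j=\Delta$.

**Step 3: Climbing.** Let $\xi_k$ be independent and uniform on $[0,1]$, and put $p_k=\gamma_k\ell/9$. Define a process by $u_1=0$ and
$$u_{k+1}=\bar u+z_k(u_k,\xi_k),\qquad\bar u=u_k-\gamma_kH'(u_k).$$
If $u_k$ is in well $i$ and $\gamma_k\ge Lw_i^2/\sigma^2$, put $D=b_{i+1}-\bar u$ and
$$z_k=\begin{cases}D,&\xi_k\le p_k,\\-p_kD/(1-p_k),&\xi_k>p_k.\end{cases}$$
In all other cases, put $z_k=0$.

In well $i$ we have
$$0\le b_i-\bar u\le(1-\gamma_k\ell)w_i,\qquad 0<D\le8w_i,\qquad\frac{p_k}{1-p_k}\le\frac{\gamma_k\ell}8 .$$
So the process either stays in well $i$ or jumps to $b_{i+1}$. The variable $z_k$ has mean zero. When it is not identically zero,
$$\mathbb Ez_k^2=\frac{p_kD^2}{1-p_k}\le\gamma_kLw_i^2\le\gamma_k^2\sigma^2. \tag{11}$$

Count the indices $k$ in epoch $j$ with $\gamma_k\ge\tau_j$ and $\xi_k\le p_k$. This is a sum of independent indicators, with mean at least $2^j/144$ by (10). By Chebyshev's inequality, it is below $2^{j-9}$ with probability at most $576\cdot2^{-j}$. Let $\Omega$ be the event that it is at least $2^{j-9}$ for every $j\ge j_0$. Then $\Pr(\Omega)\ge1-\delta$.

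While the process is in group $j$, each counted index of epoch $j$ advances it by one well. By induction, on $\Omega$ it has left group $j$ by the end of epoch $j$. Thus, on $\Omega$,
$$H(u_{n+1})\ge E_{j-1}\qquad\text{for every $j\ge0$ and every $n$ in epoch }j. \tag{12}$$

**Step 4: Summability.** Put $\lambda_j=L\min_{0\le i\le j}2^{-i}E_{i-1}$, and write $\lambda(N)=\lambda_j$ for $N$ in epoch $j$. Bounding a maximum by a sum gives
$$\sum_N\frac1{N^2\lambda(N)^2}\le\frac1{L^2}\sum_{i\ge0}\frac{4^i}{E_{i-1}^2}\sum_{N>n_{i-1}}\frac1{N^2}<\infty. \tag{13}$$
To see the finiteness, note that for $i>j_0$ the $i$th term is at most $4^i/(n_{i-1}E_{i-1}^2)$. This is a fixed multiple of $(E_{i-1}-E_{i-2})/E_{i-1}^2$, which is at most $1/E_{i-2}-1/E_{i-1}$.

**Step 5: The slope.** Let $\pi_J\ge0$, for $J\ge0$, be weights, not all zero, such that
$$\sum_J\pi_J\lambda_J2^{\min(j,J)}\le LE_{j-1}\qquad\text{for all }j\ge0. \tag{14}$$
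Define $\epsilon_k>0$ and $y_k$ by
$$\epsilon_k^2=\frac1{20}\sum_J\pi_J\lambda_J\,e^{-\ell\Gamma_{k-1}/2^J},\qquad y_1=0,\qquad y_{k+1}=y_k+\gamma_k\epsilon_k .$$
Then $0\le\epsilon_k-\epsilon_{k+1}\le\ell\gamma_k\epsilon_k/2$. Taking $j=0$ in (14) gives $\epsilon_1^2\le\ell\Delta$.

Let $A(0)=0$, and let $A'$ interpolate the values $A'(y_k)=\epsilon_k$ linearly. Extend $A'$ continuously by constants outside the range of the $y_k$. Then $A$ satisfies the hypotheses of Lemma A.1.

For $n$ in epoch $j$, comparison with an integral gives
$$\sum_{k\le n}\gamma_ke^{-\ell\Gamma_{k-1}/2^J}\le\min\Big\{\Gamma_n,\ \frac1L+\frac{2^J}\ell\Big\}\le\frac{10\cdot2^{\min(j,J)}}L .$$
By (14),
$$0\le A(y_{n+1})\le\sum_{k\le n}\gamma_k\epsilon_k^2\le E_{j-1}/2. \tag{15}$$

Let $f$ be given by Lemma A.1. The $y_k$ are distinct, so we may define the oracle by
$$g((y,u),\xi)=\nabla f(y,u)-\big(0,\ z_k(u,\xi)/\gamma_k\big)\quad\text{if }y=y_k,$$
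and by $g=\nabla f$ for all other $y$. By (11), this is an instance.

On $\Omega$, (6), (12) and (15) show inductively that $x_k=(y_k,u_k)$ and $\|\nabla f(x_k)\|\ge\epsilon_k$ for all $k$. For $N$ in epoch $J$ we have $\ell\Gamma_N/2^J\le1/4$, so
$$m(N)\ge\epsilon_{N+1}^2\ge\pi_J\lambda_J/30. \tag{16}$$

**Step 6: The weights.** For (a), (13) and the failure of (4) imply that $\sqrt N\lambda(N)/h(N)$ is unbounded. Choose $N_1<N_2<\cdots$ in distinct epochs so that this ratio is at least $4^s$ at $N_s$. Give weight $2^{-s}$ to the epoch of $N_s$, and weight zero to all other epochs. The weights sum to one, and $\lambda_J2^{\min(j,J)}\le LE_{j-1}$ for all $j,J$, so (14) holds. Now (16) proves (a).

For (b), we have $n_j\asymp4^j$, $E_{j-1}\asymp j+1$ and $\lambda_j\asymp(j+1)2^{-j}$, with constants that may also depend on $\delta$. Let $\pi_J=c$ when $J\in\{1,2,4,8,\dots\}$, and let $\pi_J=0$ otherwise. The left side of (14) is $O(c(j+1))$, so (14) holds for small enough $c$. For these $J$ and $N=n_J$, (16) gives $m(N)\gtrsim J2^{-J}\asymp\log N/\sqrt N$. ∎

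### E. Proof of Theorem VI.1

Write $\operatorname{Ent}$ for differential entropy. For $k\ge2$, the iterate $x_k$ has finite moments of all orders and an independent Gaussian summand, so its entropy is finite. Put
$$S_k=\frac{\operatorname{Ent}(x_k)-\operatorname{Ent}(x_2)}d .$$
We first prove that, for $k\ge2$,
$$F_{k+1}-F_k\le\frac{\gamma_k\sigma^2}2(S_{k+1}-S_k)+L^2\gamma_k^3\Big(\frac{G_k}{12}+\frac{\sigma^2}8\Big). \tag{17}$$

Let $\theta=\gamma_k\sigma^2/(2d)$ and $q=\nabla f(x_k)$. With an independent standard Brownian motion $Z$, define
$$X_s=x_k-sq+\sqrt{2\theta}\,Z_s,\qquad0\le s\le\gamma_k .$$
Then $X_{\gamma_k}$ has the law of $x_{k+1}$. Let $\tilde f$ be a Gaussian mollification of $f$. It has bounded second and third derivatives.

Divide $[0,\gamma_k]$ into intervals of length $\eta$, and let $X,X'$ be the values of the process at consecutive grid points. Conditioning reduces entropy, and entropy is at most the cross-entropy with any Gaussian density. Therefore
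$$\operatorname{Ent}(X'\mid X)\ge\operatorname{Ent}(X'\mid X,x_k)=\frac d2\log(4\pi\theta\eta)+\frac{\mathbb E\|X'-X+\eta q\|^2}{4\theta\eta},$$
$$\operatorname{Ent}(X\mid X')\le\frac d2\log(4\pi\theta\eta)+\frac{\mathbb E\|X-X'+\eta\nabla\tilde f(X')\|^2}{4\theta\eta}.$$
Since $\operatorname{Ent}(X')-\operatorname{Ent}(X)=\operatorname{Ent}(X'\mid X)-\operatorname{Ent}(X\mid X')$, we obtain
$$\theta\big(\operatorname{Ent}(X')-\operatorname{Ent}(X)\big)\ge\frac12\mathbb E\langle X'-X,\,q+\nabla\tilde f(X')\rangle+\frac\eta4\mathbb E\big(\|q\|^2-\|\nabla\tilde f(X')\|^2\big).$$

The trapezoid rule gives
$$\mathbb E[\tilde f(X')-\tilde f(X)]=\frac12\mathbb E\langle X'-X,\,\nabla\tilde f(X)+\nabla\tilde f(X')\rangle+O(\eta^{3/2}).$$
Subtract the entropy inequality from this identity. Using $\mathbb E[X'-X\mid X,x_k]=-\eta q$ and $\mathbb E\|\nabla\tilde f(X')\|^2=\mathbb E\|\nabla\tilde f(X)\|^2+O(\sqrt\eta)$, we get
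$$\mathbb E[\tilde f(X')-\tilde f(X)]-\theta\big(\operatorname{Ent}(X')-\operatorname{Ent}(X)\big)\le\frac\eta4\mathbb E\|q-\nabla\tilde f(X)\|^2+O(\eta^{3/2}).$$
These remainders may depend on $d$, $k$ and $\tilde f$, but they are uniform over the grid.

Sum over the grid and let $\eta\to0$. Then remove the mollification, under which $\tilde f$ and $\nabla\tilde f$ converge uniformly to $f$ and $\nabla f$. This yields
$$F_{k+1}-F_k-\theta d\,(S_{k+1}-S_k)\le\frac14\int_0^{\gamma_k}\mathbb E\|q-\nabla f(X_s)\|^2\,ds\le\frac{L^2}4\int_0^{\gamma_k}\big(s^2G_k+s\gamma_k\sigma^2\big)\,ds,$$
which is (17).

All remaining constants depend only on $\Delta,L,\sigma,\gamma$. By (7), $G_k=O(\log(k+1))$, so the last terms in (17) have a bounded sum. By Cauchy–Schwarz and (7),
$$\mathbb E\|x_{n+1}\|^2\le2\Gamma_n(2\Delta+L\sigma^2Q_n)+2\sigma^2Q_n=O(n).$$
The iterate $x_2$ is Gaussian with covariance $\gamma^2\sigma^2I/d$, and isotropic Gaussians maximize entropy for a given second moment. Hence
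$$S_k\le\frac12\log\frac{\mathbb E\|x_k\|^2}{\gamma^2\sigma^2}\le C_1+\log k .$$

Since $S_2=0$, summation by parts gives
$$\sum_{k=2}^n\gamma_k(S_{k+1}-S_k)=\gamma_nS_{n+1}+\sum_{k=3}^n(\gamma_{k-1}-\gamma_k)S_k .$$
This is bounded above uniformly in $n$, because $0\le\gamma_{k-1}-\gamma_k=O(k^{-3/2})$. Summing (17), and using $F_1\le\Delta$ and $F_2\le\Delta+L\sigma^2\gamma^2/2$, shows that $\sup_kF_k\le C_2$.

Finally, sum (5) over $N/2<k\le N$ to obtain
$$\sum_{N/2<k\le N}\gamma_kG_k\le2C_2+L\sigma^2\gamma^2 .$$
There are at least $N/2$ terms, and each has $\gamma_k\ge\gamma/\sqrt N$. Thus
$$\mathbb E\|\nabla f(x_R)\|^2\le\frac{2(2C_2+L\sigma^2\gamma^2)}{\gamma\sqrt N}.\qquad∎$$
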